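# Log-volume Convergence of the (1+1)-ES: Pure Adaptive Search Is the Optimal Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progress of the (1+1)-ES is measured by the volume of the set of points at least as good as the parent. For every measurable objective function and every step-size rule, even one that knows the function, this volume is shown to be stochastically at least that of Pure Adaptive Search. In the long run its logarithm therefore decreases by at most 1 per iteration. The bound is sharp in every dimension: on the distance to a suitable compact set, the (1+1)-ES reproduces the entire volume sequence of Pure Adaptive Search with probability arbitrarily close to one. With $k$ step-sizes the optimal constant is exactly $k$. With arbitrary covariance matrices of condition number at most $\kappa$ in the plane, it is $(1+o(1))\ln\ln\kappa$.

## 1 Introduction

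Evolution Strategies (ESs) minimize a function $f:\mathbb R^d\to\mathbb R$ by adding Gaussian perturbations to points already found. Their speed depends on how the scale of these perturbations, the step-size, is adapted. A bound valid for all adaptation rules tells how much can be expected from any of them.

Jebalia, Auger and Liardet [1] obtained such a bound for the (1+1)-ES. For any measurable $f$, the expected log-distance to a fixed point $x^*$ decreases per iteration by at most
$$\tau=\max_{\sigma>0}E\big(\ln^-\|e_1+\sigma\mathcal N\|\big),$$
where $e_1$ is a unit vector and $\mathcal N$ is standard normal. Equality holds on the sphere function for a step-size suitably proportional to the distance to the optimum. The explicit bound $1/d$ was later used for hitting times [2] and almost sure rates [3].

In these results the function may be arbitrary, but the target is a point. The good points of an arbitrary function need not cluster around one point: they may lie along a ridge, in many basins, or near a fractal. A measure of progress that suits all these cases is the volume of the current sublevel set, called spatial suboptimality in [4]. This raises the question studied here. *How fast can the (1+1)-ES reduce this volume, when both the function and the step-size rule are as favorable as possible?* The sphere gives the log-rate $d\tau$, about $0.2$ in large dimension [5]. It is not obvious that any finite bound exists, because the expected gain of a single step is unbounded (Remark 1).

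The answer is given by Pure Adaptive Search (PAS) [6, 7], the idealized algorithm that draws each new point uniformly from the current sublevel set. Section 2 sets up the model and a maximal inequality. Section 3 proves that no step-size rule beats PAS, and derives a bound for random limit points. Section 4 shows that PAS is matched on certain distance functions. Section 5 treats covariance matrices that may rotate, and Section 6 compares the results with earlier work.

## 2 Mathematical model

All sets and functions are Borel, and $|A|$ is the Lebesgue measure of $A$. Let $(\mathcal F_n)_{n\ge0}$ be a filtration. Let $\mathcal N_n$ be a standard normal vector of $\mathbb R^d$, measurable for $\mathcal F_{n+1}$ and independent of $\mathcal F_n$. Given a set $\mathcal B$ of invertible matrices, a *mutation process* is an adapted sequence $(Y_n)_{n\ge 0}$ such that
$$Y_{n+1}=X_n+B_n\mathcal N_n,\qquad X_n\in\{Y_0,\dots,Y_n\},\quad B_n\in\mathcal B, \tag{1}$$
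where the parent $X_n$ and the matrix $B_n$ are $\mathcal F_n$-measurable. Their choice may depend on $f$ in any way.

The (1+1)-ES is the case where $X_{n+1}=Y_{n+1}$ if $f(Y_{n+1})\le f(X_n)$, and $X_{n+1}=X_n$ otherwise. The model also covers plus and comma strategies without recombination started from one point, including self-adaptive ones. The index $n$ then counts evaluations.

Two families of matrices are considered.

* Given a splitting $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$, the family $\mathcal D_k$ consists of the matrices $\mathrm{diag}(\sigma^1I_{d_1},\dots,\sigma^kI_{d_k})$ with all $\sigma^i>0$. The isotropic algorithm of [1] has $k=1$, and one step-size per coordinate gives $k=d$.
* The family $\mathcal C_\kappa$ consists of all $B$ such that $BB^T$ has condition number at most $\kappa$.

The initial point satisfies the following hypothesis, which holds for the uniform law on any set of volume $v$.

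**(HD)** *The law of $Y_0$ has a density bounded by $1/v$, where $v>0$.*

### Notations and preliminary results

Set
$$V_f(x)=|\{y: f(y)\le f(x)\}|,\qquad V_n=\min_{i\le n}V_f(Y_i),\qquad T_A=\inf\{n: Y_n\in A\}.$$
For the (1+1)-ES, $V_n=V_f(X_n)$. The *optimal volume rate* $\rho(\mathcal B)$ is the smallest $\rho\in[0,\infty]$ such that
$$\liminf_n\frac1n\ln V_n\ge-\rho\quad\text{a.s.}$$
for every $f$ and every process (1) satisfying (HD).

Throughout, $U,U_0,U_1,\dots$ are independent and uniform on $]0,1[$. For $0<u\le1$,
$$\Psi_n(u):=P(U_0\cdots U_n\le u)=u\sum_{j=0}^n\frac{\ln^j(1/u)}{j!}.$$
This is also the probability that a Poisson variable of mean $\ln(1/u)$ is at most $n$. We have $\Psi_n(0)=0$, and $\Psi_n(u)=1$ for $u\geq 1$.

**Lemma 1.** *For every $a\geq0$, $|\{V_f\le a\}|\le a$. If the level sets of $f$ are null and $Z$ is uniform on a set $\{f\le y\}$ of volume $w\in\,]0,\infty[$, then $V_f(Z)$ is uniform on $[0,w]$.*

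*Proof.* The set $\{V_f\le a\}$ is empty or is the union of a nondecreasing sequence of sublevel sets, each of volume at most $a$. For the second claim, $V_f(Z)/w$ is the continuous distribution function of $f(Z)$ evaluated at $f(Z)$. □

Thus, when level sets are null, PAS started uniformly on a sublevel set of volume $v$ produces the volumes $vU_0\cdots U_n$.

For $g\ge0$ and $r>0$ define
$$J_g(r)=\int_0^\infty\min\big(r,|\{g>b\}|\big)\,db=\sup_{|S|\le r}\int_Sg. \tag{2}$$
Both expressions equal the integral over $[0,r]$ of the decreasing rearrangement of $g$. The first shows that $J_g(r)/r$ is nonincreasing.

The next lemma combines two classical tools, Rota's martingale dilation [8] and the Blackwell–Dubins bound for the maximum of a martingale [9]. A proof is included because the exact constant matters.

**Lemma 2.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^d$. For bounded $g\ge0$ put $P_tg(x)=E\,g(x+\sqrt t\,\Pi\mathcal N)$ and $Mg=\sup_{t\ge0}P_tg$. Then*
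$$J_{Mg}(r)\le\int_0^r\frac{J_g(s)}s\,ds=E\Big(\frac{J_g(Ur)}U\Big).$$

*Proof.* The map $t\mapsto P_tg(x)$ is continuous on $]0,\infty[$, so the supremum may be taken over rational $t\geq 0$. By monotone convergence we may assume that $g$ is integrable, and replace $Mg$ by $\max_jP_{t_j}g$ for finitely many times $0=t_0<\dots<t_m$.

Let $\xi_1,\dots,\xi_m$ be independent vectors on $(\Omega,P)$, with $\xi_j$ distributed as $\sqrt{(t_j-t_{j-1})/2}\;\Pi\mathcal N$. On $\mathbb R^d\times\Omega$, with the measure $\mu=dx\otimes P$, define
$$Z_j=x+\xi_1+\dots+\xi_j,\qquad G_j=P_{t_j/2}\,g(Z_j),\qquad G=\max_{0\le j\le m}G_j.$$
The semigroup property gives $E\,G_j(x,\cdot)=P_{t_j}g(x)$. Hence $\max_jP_{t_j}g(x)\le E\,G(x,\cdot)$.

By translation invariance, $(Z_j,\xi_1,\dots,\xi_m)$ has the same distribution under $\mu$ as $(x,\xi_1,\dots,\xi_m)$. Moreover $Z_0=Z_j-\xi_1-\dots-\xi_j$, and the $\xi_i$ are symmetric. Therefore
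$$\int_DG_j\,d\mu=\int_Dg(Z_0)\,d\mu\qquad\text{for all } D\in\sigma(Z_j,\dots,Z_m).$$
For $b>0$, apply this to $D=\{G_j>b,\ G_i\le b\text{ for all }i>j\}$ and sum over $j$. We find that $\mu(G>b)$ is finite and that
$$b\,\mu(G>b)\le\int_{\{G>b\}}g(Z_0)\,d\mu\le J_g\big(\mu(G>b)\big).$$
Consequently $\mu(G>b)>s$ implies $b\le J_g(s)/s$. For $|S|\le r$ we conclude that
$$\int_S\max_jP_{t_j}g\le\int_{S\times\Omega}G\,d\mu\le\int_0^\infty\min\big(r,\mu(G>b)\big)\,db=\int_0^r\big|\{b>0:\mu(G>b)>s\}\big|\,ds\le\int_0^r\frac{J_g(s)}s\,ds.\quad\square$$

## 3 Lower bounds for arbitrary objective functions

*Remark 1.* The one-step argument of [1] has no analogue for volumes. Let $f=0$ on the annulus $\varepsilon^2<\|x\|<\varepsilon$, $f=1$ elsewhere in the unit ball, and $f=2$ outside. From any parent with $\|x\|\le\varepsilon^2$, the step-size $\varepsilon^{3/2}$ lowers $\ln V_f$ by at least $d\ln(1/\varepsilon)$, with probability tending to one as $\varepsilon\to0$.

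Such favorable parents occupy little volume. To exploit this, we run an induction over all target sets at once.

Let $\Theta$ be a random variable in $]0,1]$ with $E(\Theta^{-\theta})<\infty$ for some $\theta>0$. Say that $\mathcal B$ is *controlled by* $\Theta$ if, for every $A$ of finite volume, there is $g_A:\mathbb R^d\to[0,1]$ such that, for all $x$, all $B\in\mathcal B$ and all $r>0$,
$$g_A\ge\mathbf 1_A,\qquad g_A(x)\ge P(x+B\mathcal N\in A),\qquad J_{g_A}(r)\le E\min\big(r,|A|/\Theta\big). \tag{3}$$

**Proposition 1.** *Assume (HD) and that $\mathcal B$ is controlled by $\Theta$. Let $\Theta_1,\Theta_2,\dots$ be independent copies of $\Theta$. Then for every $A$ and every $n\ge0$,*
$$P(T_A\le n)\le E\min\Big(1,\frac{|A|}{v\,\Theta_1\cdots\Theta_n}\Big). \tag{4}$$
*If $|A_n|=O(e^{-cn})$ with $c>E\ln(1/\Theta)$, then almost surely $T_{A_n}>n$ for all large $n$. In particular $\rho(\mathcal B)\le E\ln(1/\Theta)$.*

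*Proof.* Inequality (4) is trivial if $|A|=\infty$, and for $n=0$ it is (HD). Assume that it holds at rank $n$ for all sets, and let $|A|<\infty$. We have
$$P(T_A\le n+1\mid\mathcal F_n)\le\max_{i\le n}g_A(Y_i).$$
Indeed, the right side is $1$ if $T_A\le n$, and otherwise the left side is at most $g_A(X_n)$. Put $R=v\Theta_1\cdots\Theta_n$. The induction hypothesis, (2) and (3) give
$$\begin{aligned}P(T_A\le n+1)&\le\int_0^1P\big(T_{\{g_A>b\}}\le n\big)\,db\le E\int_0^1\min\Big(1,\frac{|\{g_A>b\}|}R\Big)db\\&=E\Big(\frac{J_{g_A}(R)}R\Big)\le E\min\Big(1,\frac{|A|}{R\,\Theta_{n+1}}\Big).\end{aligned}$$
This proves (4).

For $0<\theta\le1$ we have $\min(1,u)\le u^\theta$, hence
$$P(T_{A_n}\le n)\le(|A_n|/v)^\theta\,\big(E\,\Theta^{-\theta}\big)^n.$$
As $\theta\to0$, $\theta^{-1}\ln E\,\Theta^{-\theta}$ tends to $E\ln(1/\Theta)<c$. The bound is thus summable for small $\theta$, and the Borel–Cantelli lemma applies. For the last claim take $A_n=\{V_f\le e^{-cn}\}$ and use Lemma 1. □

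**Theorem 1 (Comparison with Pure Adaptive Search).** *Consider any mutation process with matrices in $\mathcal D_k$ that satisfies (HD). For every set $A$ and every $n\geq 0$,*
$$P(T_A\le n)\le\Psi_{kn}(|A|/v). \tag{5}$$
*Thus, if $0<|A|\le v$, then $kT_A$ is stochastically at least a Poisson variable of mean $\ln(v/|A|)$. For every objective function and every $a\geq 0$,*
$$P(V_n\le a)\le P(vU_0U_1\cdots U_{kn}\le a). \tag{6}$$
*Moreover $E\ln(V_n/v)\ge-(kn+1)$, and*
$$\liminf_n\frac1n\ln V_n\ge-k\quad\text{a.s.} \tag{7}$$

*Proof.* Let $M_i$ be the operator of Lemma 2 for the projection on the $i$-th block, and set $g_A=M_1\cdots M_k\mathbf 1_A$. A mutation in $\mathcal D_k$ is a succession of independent mutations of the blocks, so the first two conditions of (3) hold.

We have $J_{\mathbf 1_A}(r)=\min(r,|A|)$. Applying Lemma 2 $k$ times gives
$$J_{g_A}(r)\le E\min\Big(r,\frac{|A|}{U_1\cdots U_k}\Big).$$
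Hence $\mathcal D_k$ is controlled by $\Theta=U_1\cdots U_k$, for which $E\ln(1/\Theta)=k$. Proposition 1 yields (7). It also yields (5), since $\min(1,u)=P(U_0\le u)$. Taking $A=\{V_f\le a\}$ gives (6) by Lemma 1, and (6) implies the bound on the expectation. □

*Remark 2.* For the (1+1)-ES, (7) holds from any initial point with $V_f(X_0)>0$. If no offspring is ever accepted, $V_n$ is constant. Otherwise, for some integers $j$ and $l$, the first accepted offspring is $Y_{j+1}$ and $\det B_j\ge1/l$. This event belongs to $\mathcal F_{j+1}$. If it has positive probability, then conditionally on it $X_{j+1}$ has a bounded density, and Theorem 1 applies from time $j+1$ on.

The point $x^*$ in [1] is fixed in advance. When $f$ has uncountably many minimizers, the limit of the algorithm may differ almost surely from every fixed point. The following bound covers that case.

**Corollary 1.** *Under the assumptions of Theorem 1, let $K\subset\mathbb R^d$ have Hausdorff dimension $s<d$. Then, almost surely,*
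$$\limsup_n\frac1n\ln\|X_n-z\|\ge-\frac k{d-s}\qquad\text{simultaneously for all }z\in K.$$

*Proof.* Fix $\gamma>k/(d-s)$, and choose $s'>s$ with $c:=\gamma(d-s')>k$. The $s'$-dimensional Hausdorff measure of $K$ is zero. Hence there are balls of radii $r_i>0$, with $\sum_ir_i^{s'}\le1$, that cover every point of $K$ infinitely often.

At most $e^{\gamma s'(n+1)}$ of them satisfy $e^{-\gamma(n+1)}<r_i\le e^{-\gamma n}$. Let $A_n$ be the union of the closed balls of radius $2e^{-\gamma n}$ having the same centers as these. Then $|A_n|=O(e^{-cn})$.

If some $z\in K$ satisfies $\|X_n-z\|\le e^{-\gamma n}$ for all large $n$, then $X_n\in A_n$ infinitely often. By Proposition 1 this has probability zero. Let $\gamma$ decrease to $k/(d-s)$ along a sequence. □

## 4 Distance functions and optimality of the bounds

The extremal algorithm of [1] minimizes the distance to a point, with a step-size determined by that distance. We keep this form and replace the point by a compact set.

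**Theorem 2.** *Let $d\ge1$ and $\eta>0$. There are a compact set $K\subset[0,1]^d$ and a function $h:[0,\infty[\,\to\,]0,\infty[$ with the following property. Run the (1+1)-ES on $f=\mathrm{dist}(\cdot,K)$, with $X_0$ uniform on $[0,1]^d$ and isotropic step-size $\sigma_n=h(f(X_n))$. On an extension of the probability space there are independent uniform variables $U_n$ such that*
$$P\Big(X_n\in[0,1]^d\ \text{ and }\ V_f(X_n)=U_0U_1\cdots U_n\ \text{ for all }n\ge0\Big)\ge1-\eta. \tag{8}$$

Thus, for $k=1$ and $v=1$, one function and one rule attain (6), and (5) with $A=\{V_f\le a\}$, up to $\eta$ for all $n$ and $a$ at once. By the Law of Large Numbers, $\frac1n\ln V_n\to-1$ almost surely on the event in (8).

**Construction.** Fix a large number $L\ge3$. The only cube of generation $0$ is $[0,1]^d$. Suppose that the cubes of generation $j$ have side $\ell_j$, and that their union $K_j$ has volume $v_j$. Let $m_j$ be the smallest odd integer with $m_j\ge L/v_j^2$. Divide each cube of generation $j$ into $m_j^d$ equal closed cubes. The interior of the central one is a *hole of generation $j$*, and the others are cubes of generation $j+1$. Thus
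$$\ell_{j+1}=\ell_j/m_j,\qquad v_{j+1}=(1-m_j^{-d})\,v_j.$$
The sequence $(m_j)$ is nondecreasing. Also $v_j\to0$, since otherwise $(m_j)$ would be bounded and $v_j$ would decay geometrically. So $K=\bigcap_jK_j$ is a compact null set.

A subcube touching the boundary of its parent cube is never removed. Hence the boundaries of all cubes and all holes lie in $K$. In a hole, $f$ is therefore the distance to the boundary of that hole, and outside $[0,1]^d$ it is the distance to $[0,1]^d$. It follows that the level sets of $f$ are null, and that the restrictions of $f$ to the cubes of one generation are translates of each other.

Set
$$h(y)=\sqrt{\ell_j\ell_{j+1}}\quad\text{for }\ell_{j+2}\le y<\ell_{j+1},\ j\ge0,$$
and $h(y)=1$ otherwise. Call $x$ *good* if, for some $j$, it lies in a hole of generation $j$ and $f(x)\ge\ell_{j+2}$. In that case $f(x)\le\ell_{j+1}/2$, so $h(f(x))=\sqrt{\ell_j\ell_{j+1}}$.

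In a hole of generation $i$, the proportion of points that are not good is at most $2d/m_{i+1}$. Hence in a cube of generation $j$ it is at most $2d/m_j$.

Below, $C$ denotes constants depending only on $d$, and distances between laws are in total variation.

**Lemma 3.** *Let $x$ be good and $Y=x+h(f(x))\,\mathcal N$. The probability that $Y$ is not good, and the distance between the laws of $V_f(Y)/V_f(x)$ and $U$, are both at most $CL^{-1/2}V_f(x)$.*

*Proof.* Let $x$ lie in the hole of a cube $Q$ of generation $j$, and put $\sigma=h(f(x))$. Then
$$\ell_{j+1}/\sigma=\sigma/\ell_j=m_j^{-1/2}.$$
Replace the density $p$ of $Y$ by its averages on the cells of the grid of mesh $\ell_{j+1}$. By the $L^1$ Poincaré inequality on each cell, this changes the law by at most $C\ell_{j+1}\int\|\nabla p\|\le Cm_j^{-1/2}$.

The point $x$ is at distance at least $\ell_j/3$ from the complement of $Q$, so $P(Y\notin Q)\le Cm_j^{-1/2}$ by Markov's inequality. The hole of $Q$ has probability at most $(\ell_{j+1}/\sigma)^d\le m_j^{-1/2}$. All other cells of $Q$ are cubes of generation $j+1$.

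The law of $Y$ is therefore within $Cm_j^{-1/2}$ of a mixture of uniform laws on cubes of generation $j+1$. Under any such mixture, a point is good with probability at least $1-2d/m_j$, and $V_f$ has the same law as under the uniform distribution on $K_{j+1}$.

On $K_{j+1}$ we have $f\le\ell_{j+2}/2$, so $K_{j+1}\subset\{f\le f(x)\}$. Conversely, every point of $\{f\le f(x)\}$ is within $\ell_{j+1}/2$ of $K_j$. Hence
$$v_{j+1}\le V_f(x)\le v_j(1+1/m_j)^d\le v_{j+1}(1+C/m_j).$$
The uniform laws on $K_{j+1}$ and on $\{f\le f(x)\}$ are thus within $C/m_j$ of each other. Under the second one, $V_f/V_f(x)$ is uniform by Lemma 1.

Both quantities in the statement are therefore at most $Cm_j^{-1/2}$. Finally,
$$m_j^{-1/2}\le L^{-1/2}v_j\le\tfrac32L^{-1/2}V_f(x).\qquad\square$$

*Proof of Theorem 2.* The set $\{f\le\ell_1/2\}$ contains $[0,1]^d$ and has volume at most $1+C/L$. By Lemma 1, the law of $V_f(X_0)$ is within $C/L$ of the uniform law on $[0,1]$. Choose a uniform $U_0$ maximally coupled with $V_f(X_0)$.

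At step $n$, work conditionally on the past, including $U_0,\dots,U_n$. If $X_n$ is good, choose a uniform $U_{n+1}$ maximally coupled with $V_f(Y_{n+1})/V_f(X_n)$. Otherwise choose it independently. Each $U_{n+1}$ is uniform given the past, so the $U_n$ are independent.

Let $H_n$ be the event that, for all $i\le n$, $X_i$ is good and $V_f(X_i)=U_0\cdots U_i$. Then $P(H_0)\ge1-C/L$. When the coupling succeeds at step $n$ we have $V_f(Y_{n+1})<V_f(X_n)$, so the offspring is accepted. Lemma 3 gives
$$P(H_n\setminus H_{n+1})\le CL^{-1/2}E(U_0\cdots U_n)=CL^{-1/2}2^{-n-1}.$$
Summing over $n$, we get $P(\bigcap_nH_n)\ge1-CL^{-1/2}$. This proves (8) for large $L$. □

**Corollary 2.** *For every $d$ and every splitting of $\mathbb R^d$ into $k$ blocks, $\rho(\mathcal D_k)=k$.*

*Proof.* Theorem 1 gives $\rho(\mathcal D_k)\le k$. For the converse, take $\eta<1/k$, and let $f_i,h_i$ be given by Theorem 2 in dimension $d_i$. Put
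$$f(x^1,\dots,x^k)=\prod_iV_{f_i}(x^i)\quad\text{on }[0,1]^d.$$
Outside this cube, let $f$ be a constant larger than $1$ and than all these values. Run the (1+1)-ES on $f$ from a uniform point of the cube, with $\sigma_n^i=h_i(f_i(X_n^i))$.

Compare it with the $k$ separate algorithms of Theorem 2, driven by the blocks of the same initial point and the same normal vectors. With probability at least $1-k\eta$, all of them accept every offspring, stay in their cubes, and satisfy $\frac1n\ln V_{f_i}(X_n^i)\to-1$. On this event the joint algorithm coincides with them, by induction on $n$. So $\frac1n\ln f(X_n)\to-k$.

For $Z$ uniform on the cube, the variables $V_{f_i}(Z^i)$ are independent and, by Lemma 1, stochastically at least $U$. Hence $|\{f\le y\}|\le\Psi_{k-1}(y)=y^{1-o(1)}$ as $y\to0$. On the above event, $\limsup_n\frac1n\ln V_n\le-k$. □

## 5 Covariance matrices of arbitrary orientation

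The constant in Corollary 2 does not depend on the ratios between the step-sizes. Once the axes may rotate, the condition number matters.

**Theorem 3.** *In dimension $2$, as $\kappa\to\infty$,*
$$\ln\ln\kappa-O(\ln\ln\ln\kappa)\le\rho(\mathcal C_\kappa)\le\ln\ln\kappa+O(1).$$
*The lower estimate is achieved almost surely by a (1+1)-ES. In particular, no finite bound holds for unrestricted covariance matrices.*

The upper estimate rests on the following result.

**Theorem 4 (Strömberg [10]).** *For $m\ge2$, let $M^{(m)}g(x)$ be the supremum of the averages of $|g|$ over the open rectangles of $\mathbb R^2$ that contain $x$ and have a side in one of $m$ equally spaced directions. There is an absolute constant $C_0$ such that, for all $b>0$,*
$$|\{M^{(m)}g>b\}|\le C_0\,(\ln m)\,b^{-2}\,\|g\|_2^2.$$

The lower estimate uses a variant of the digit construction of Besicovitch sets presented by Wolff [11]. The lines are arranged to be well separated in a narrow strip and to overlap heavily away from it.

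**Lemma 4.** *Let $m$ be a large integer and $\varepsilon=(\ln m)^{-2}$. There are a compact set $D\subset\mathbb R^2$ of positive area and a bounded open set $A\subset\mathbb R^2$ with $|A|/|D|\le80/(m\varepsilon^2)$, such that for every $x\in D$*
$$P(x+B\mathcal N\in A)\ge1-10\sqrt\varepsilon$$
*for some $B$ in a fixed finite subset of $\mathcal C_{m^{3m}}$.*

*Proof.* Let $\delta=m^{-m}$ and $I=\{t:\varepsilon<|t|<1\}$. Choose $t_1,\dots,t_m\in I$ so that every point of $I$ is within $2/m$ of one of them, and order them so that $1/t_1\le\dots\le1/t_m$. For $a\in\{0,\dots,m-1\}^m$ define the affine function
$$\lambda_a(t)=\sum_{j=1}^ma_jm^{-j}(1-t/t_j).$$
Its slope $p_a$ satisfies $|p_a|\le1/\varepsilon$. Put
$$D=\bigcup_a\{(t,y):0\le t\le\varepsilon/2,\ |y-\lambda_a(t)|\le\delta/4\},\qquad A=\bigcup_a\{(t,y):t\in I,\ |y-\lambda_a(t)|<\delta\}.$$

For $0\le t\le\varepsilon/2$, the weights $w_j=1-t/t_j$ are nonincreasing in $j$ and at least $1/2$. If $a$ and $a'$ first differ at index $i$, then
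$$|\lambda_a(t)-\lambda_{a'}(t)|\ge w_i\Big(m^{-i}-\sum_{j>i}(m-1)m^{-j}\Big)=w_i\delta\ge\delta/2.$$
The corresponding vertical section of $D$ therefore has length $1/2$, and $|D|=\varepsilon/4$.

For $t\in I$, choose $i$ with $|t-t_i|\le2/m$. Then $|1-t/t_i|\le2/(m\varepsilon)$, and $|1-t/t_j|\le2/\varepsilon$ for all $j$. The terms of $\lambda_a(t)$ with $j\ge i$ thus total at most $4m^{-i}/\varepsilon$ in absolute value. The sum of the other terms takes at most $m^{i-1}$ values. So the section of $A$ at $t$ is covered by $m^{i-1}$ intervals of length $10m^{-i}/\varepsilon$, and $|A|\le20/(m\varepsilon)$.

For $x$ in the part of $D$ indexed by $a$, take
$$B(z_1,z_2)=\sqrt\varepsilon\,(z_1,\ p_az_1+\delta z_2).$$
Then $x+Bz\in A$ whenever $2\sqrt\varepsilon<|z_1|<1/(2\sqrt\varepsilon)$ and $|z_2|<1/(2\sqrt\varepsilon)$. For standard normal $z$, this condition fails with probability at most $2\sqrt\varepsilon+8\varepsilon\le10\sqrt\varepsilon$. The ratio of the singular values of $B$ is at most $(1+p_a^2+\delta^2)/\delta\le3m^m/\varepsilon^2$. Its square is at most $m^{3m}$ for large $m$. □

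*Proof of Theorem 3. Upper estimate.* Let $\kappa\ge3$, $m=\lceil\kappa\rceil$ and $B\in\mathcal C_\kappa$. The law of $\mathcal N$ is a mixture of uniform laws on centered discs. So the law of $B\mathcal N$ is a mixture of uniform laws on centered ellipses, with semi-axes $\alpha\ge\beta\ge\alpha/\sqrt\kappa$.

Such an ellipse lies in a rectangle with a side in one of the $m$ directions, and with half-sides $\alpha$ and $\beta+\pi\alpha/(2m)\le3\beta$. Hence $P(x+B\mathcal N\in A)\le4M^{(m)}\mathbf 1_A(x)$ for every set $A$.

Take $g_A=\max\big(\mathbf 1_A,\min(1,4M^{(m)}\mathbf 1_A)\big)$. By Theorem 4 there is an absolute constant $C_1\ge1$ such that
$$|\{g_A>b\}|\le C_1(\ln\kappa)\,|A|/b^2\qquad(0<b<1).$$
By (2), $\mathcal C_\kappa$ is controlled by $\Theta=U^2/(C_1\ln\kappa)$. Proposition 1 gives $\rho(\mathcal C_\kappa)\le\ln\ln\kappa+\ln C_1+2$.

*Lower estimate.* Let $m$ be the largest integer with $m^{3m}\le\kappa$, so that $\ln m=\ln\ln\kappa-O(\ln\ln\ln\kappa)$. Take $D$ and $A$ from Lemma 4. The ratio $q=|A|/|D|$ is less than $1$ for large $\kappa$.

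We build open sets $O_0\supset O_1\supset\cdots$, starting from $O_0=\,]0,1[^2$. The compact sets $z+rD$ with $r>0$ and $z+r(D\cup A)\subset O_j$ form a regular Vitali cover of $O_j$. So countably many disjoint ones, $z_i+r_iD$, cover almost all of $O_j$. Put $O_{j+1}=\bigcup_i(z_i+r_iA)$. Then
$$|O_{j+1}|\le\sum_ir_i^2|A|=q\,|O_j|.$$
Let $f=2^{-j}$ on $O_j\setminus O_{j+1}$, $f=0$ on the null set $\bigcap_jO_j$, and $f=2$ outside $O_0$.

Run the (1+1)-ES from a uniform point of $O_0$ with the following rule. If the parent lies in $O_j\setminus O_{j+1}$ and in the set $z_i+r_iD$ of the cover of $O_j$, use the matrix $r_iB$, where $B$ is given by Lemma 4 for the corresponding point of $D$. Elsewhere use the identity. Every $X_n$ has a density, so almost surely the first case always occurs.

Let $j_n$ be the index with $X_n\in O_{j_n}\setminus O_{j_n+1}$. It never decreases, and at each step it increases with conditional probability at least $1-10\sqrt\varepsilon$. By the Law of Large Numbers for bounded martingale differences, $\liminf_nj_n/n\ge1-10\sqrt\varepsilon$ almost surely. Since $V_n\le q^{j_n}$, almost surely
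$$\limsup_n\frac1n\ln V_n\le-\Big(1-\frac{10}{\ln m}\Big)\ln\frac m{80\ln^4m}=-\ln m+O(\ln\ln m).\qquad\square$$

## 6 Discussion and conclusion

Theorems 1 and 2 identify PAS as the exact limit of isotropic Gaussian mutation. The product formula and the linear complexity of PAS are classical [6, 7]. What is added here is that they bound every step-size rule on every function, and that the (1+1)-ES attains them. Each adapted step-size is worth exactly one unit of log-volume per evaluation. Keeping a population or an archive does not raise this limit.

For a single target point and $k=1$, the volume bound gives the distance rate $1/d$ of [2, 3], and the constant $\tau$ of [1] remains the sharp one. The new bounds concern targets of arbitrary shape, for which the sphere is not the easiest function: in large dimension it is slower than the functions of Section 4 by a factor close to five.

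Earlier general lower bounds rely either on the geometry of the target or on limited information.

* Jägersküpper's bounds for isotropic sampling and hit-and-run [12, 13] concern the approach to one point. So do Tikhomirov's logarithmic bounds for symmetric Markov random search [14], which are the closest in form to (5). The comparison with exact line search used in [2] cannot give a volume bound, since a line search may reach a hypersurface of minimizers in one step.
* The bounds of Teytaud and Gelly [15] count the possible outcomes of comparisons over a family of functions. They do not apply to a rule tailored to $f$, such as the scale-invariant rule of [1].

In the opposite direction, Glasmachers [4] uses sublevel volumes to guarantee a minimal progress on measurable functions.

Three questions are left open. The model (1) excludes recombination, and hence the usual form of CMA-ES. The extremal functions are highly multimodal, and the best constant for quasi-convex functions is not determined here. Finally, Theorem 3 is proved only in the plane. In higher dimension, Proposition 1 reduces an upper bound on $\rho(\mathcal C_\kappa)$ to a maximal inequality of Nikodym type.
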